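\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hb}{\overline{h}}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\tree}{tree}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\title{Instance optimal finite element solvers of almost linear complexity
  for energy regularized optimal control of the wave equation on
  non-characteristic meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a solver and an adaptive algorithm for the distributed,
tracking-type optimal control of the wave equation with energy
regularization. The regularization parameter $\varrho\in(0,\infty]$ is not
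tied to the mesh size, and $\varrho=\infty$ gives the wave equation itself.
We use lowest-order space-time finite elements on simplicial bisection meshes
without characteristic faces. For a given initial mesh, this excludes finitely
many values of the constant wave speed. On such a mesh with $N$ elements and
at most $L$ bisection generations, a multilevel Gauss--Southwell iteration
reduces the algebraic error by a factor $\varepsilon$ in
$\mathcal{O}(NL^2\log\varepsilon^{-1})$ operations, in two or more space
dimensions. If the iteration may also refine the mesh, it is instance optimal.
For any $M\ge1$, it uses $\mathcal{O}(NML^2+N\log N)$ operations and
$\mathcal{O}(N)$ elements. Up to a constant factor and a term that is
exponentially small in $M$, its error is bounded by the best approximation
error of state, control and adjoint state, including data oscillation, over
all bisection meshes with $N$ elements and $L$ generations. In one space
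dimension, $L^2$ is replaced by $L^4$. No constant depends on $\varrho$.
\end{abstract}

\noindent\textbf{MSC:} 49J20, 35L05, 65M60, 65M50, 65M55, 65Y20

\section{Introduction}

We are concerned with the optimal control problem (OCP) of minimizing
\begin{equation}\label{eq:cost}
  \mathcal{J}(y,u)=\frac12\,\|y-y_d\|_{L^2(Q)}^2+
  \frac{\varrho}{2}\,\|u\|_{P^*}^2
\end{equation}
over all states $y\in Y$ and controls $u\in P^*$ that satisfy
\begin{equation}\label{eq:state}
  By=f+u\quad\mbox{in }P^*.
\end{equation}
Here $Q=\Omega\times(0,T)\subset\mathbb{R}^{d+1}$, and
$B=\partial_{tt}-c^2\Delta_x$ is the wave operator with homogeneous Dirichlet
and initial conditions. The target $y_d$ and the source $f$ are given, and
$P\subset H^1(Q)$ is the test space. Measuring the control in $P^*$ is known
as energy regularization. For $\varrho=\infty$ the control is zero, and the
problem is the wave equation $By=f$.

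L\"oscher and Steinbach \cite{LS} discretized this OCP by linear elements on
unstructured space-time meshes. Langer, L\"oscher, Steinbach and Yang
\cite{LLSY} proved that the resulting Schur complement is spectrally
equivalent to the mass matrix if $\varrho=h^2$, where $h$ may be the local
mesh size. They combined the corresponding solvers with nested iteration and
maximum marking, and observed almost optimal complexity; see also
\cite{LLSY2}. This leaves two questions. First, the coupling $\varrho=h^2$
changes the OCP whenever the mesh changes. For a prescribed $\varrho$, the
argument of \cite{LLSY} bounds the condition number only by a multiple of
$1+\varrho/h_{\min}^2$. Is there a fast solver on locally refined meshes for
all $\varrho$? Second, can an adaptive method find a mesh that is as good as
the best one of its size, and at what cost?

Robust preconditioners for wave OCPs with $L^2$ regularization are available
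for tensor-product discretizations \cite{BSZ,WL}. Adaptive space-time
least-squares methods for the wave equation were proposed in \cite{KLS,FGK},
and the convergence of adaptive least-squares methods is studied in
\cite{FP,GS,Dahmen}. Instance optimality is known for the Poisson equation
\cite{BDD,DKS} and for a parabolic space-time method \cite{FGN}. Maximum
marking is rate optimal for the Poisson equation \cite{Li}. In the elliptic
theory, local interpolation operators are stable in the energy norm. For the
wave operator this fails, since the norm of $Y$ does not control the gradient.
We are not aware of a published optimality theorem for adaptive space-time
finite elements for the wave equation or for its optimal control.

In this paper, we answer both questions for lowest-order elements on bisection
meshes whose faces are not characteristic. We keep the continuous, piecewise
linear states of \cite{LLSY}, and take the adjoint state from the
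Crouzeix--Raviart space. Let $L$ bound the number of bisection generations, so
that $L$ is of the order $1+|\log h_{\min}|$, and put
\begin{equation}\label{eq:lambda}
  \lambda_L:=1\quad\mbox{for }d\ge2,\qquad \lambda_L:=L\quad\mbox{for }d=1.
\end{equation}
On a mesh with $N$ elements, we solve the discrete OCP to relative accuracy
$\varepsilon$ in $\mathcal{O}(N\lambda_L^2L^2\log\varepsilon^{-1})$ operations
(Theorem~\ref{thm:solver}). Our main result, Theorem~\ref{thm:main}, concerns
arbitrary $y_d,f\in L^2(Q)$ whose local integrals can be evaluated. With
$\mathcal{O}(NM\lambda_L^2L^2+N\log N)$ operations we compute a mesh with
$\mathcal{O}(N)$ elements, a control $u$, and its exact state $y$, such that
\[
  \varrho^{-1/2}\|y_\varrho-y\|_{L^2(Q)}+\|u_\varrho-u\|_{P^*}
  \le C E_{N,L}+Ce^{-M/C}
  \big(\varrho^{-1/2}\|y_d\|_{L^2(Q)}+\|f\|_{L^2(Q)}\big).
\]
Here $(y_\varrho,u_\varrho)$ solves the OCP, and $E_{N,L}$ is the best
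approximation error of state, control and adjoint state, plus data
oscillation, over all bisection meshes with at most $N$ elements and $L$
generations. The constants do not depend on $\varrho\in(0,\infty]$. No CFL
condition and no regularity of the solution are needed.

The key is an inverse estimate. A piecewise linear function cannot have a kink
on a non-characteristic face without producing a residual in the wave
equation. Consequently, its multilevel coefficients are bounded in $\ell^1$ by
$\lambda_L\sqrt N$ times its energy norm. An $\ell^1$ bound is what greedy
methods need: relaxing the largest residual removes a fraction of the order
$1/(\lambda_L^2N)$ of the squared error. Coarse functions may then be relaxed
very often, and each such step changes the residuals of many fine ones. We
show that a step can nevertheless be carried out in $\mathcal{O}(L^2)$
operations. A second version of the inverse estimate allows us to treat mesh
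refinement as one more greedy step.

Several ingredients are classical. Residual-driven relaxation in a multilevel
system goes back to R\"ude \cite{Ruede}; for elliptic problems see also
\cite{GO}. Convergence proofs for greedy algorithms based on $\ell^1$ bounds
are due to \cite{DT,BCDD}. Multilevel expansions of functions of bounded
variation were studied in \cite{CDPX}, and splittings along bisection
hierarchies in \cite{CNX}.

We proceed as follows. Section~\ref{sec:pre} specifies the OCP and rewrites it
in terms of fluxes. Section~\ref{sec:fem} introduces the discretization and
proves the inverse estimate. The solver is analyzed in
Section~\ref{sec:solver}, and the adaptive algorithm in
Section~\ref{sec:adaptive}. Section~\ref{sec:end} contains conclusions and
open problems.

\section{Preliminaries and specifications}\label{sec:pre}

Let $\Omega\subset\mathbb{R}^d$, $d\ge1$, be a bounded, connected Lipschitz
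polytope, let $c>0$, and put $D:=d+1$. The lateral boundary, the bottom and
the top of $Q$ are denoted by $\Sigma$, $\Sigma_0$ and $\Sigma_T$. We write
$\nabla$ and $\dv$ for the space-time gradient and divergence, and
$(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of
$L^2(Q)$. A subscript restricts them to a subset.

\subsection{The energy regularization}

Let $H_Y$ and $P$ consist of the functions in $H^1(Q)$ that vanish on
$\Gamma_Y:=\overline{\Sigma\cup\Sigma_0}$ and on
$\Gamma_P:=\overline{\Sigma\cup\Sigma_T}$, respectively. The norm of $P$ is
$\|\nabla q\|$. The wave operator is given by
\[
  \langle By,q\rangle:=(\Lambda\nabla y,\nabla q),\qquad
  \Lambda:=\operatorname{diag}(c^2,\dots,c^2,-1),\qquad y\in H_Y,\ q\in P .
\]
By \cite{SZ}, there is a Hilbert space $Y$, continuously embedded in $L^2(Q)$
and containing $H_Y$ densely, such that $B$ extends to an isomorphism
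$B:Y\to P^*$. We put $\mu:=\varrho^{-1/2}\in[0,\infty)$. For
$y_d,f\in L^2(Q)$, the optimal state $y_\varrho\in Y$ is the unique minimizer
of
\[
  \mu^2\|y-y_d\|^2+\|By-f\|_{P^*}^2 ,
\]
and $u_\varrho=By_\varrho-f$. This includes the case $\mu=0$. We denote the
minimum by $\Phi_\varrho$, and define $\pi\in P$ by
$(\nabla\pi,\nabla q)=\langle u_\varrho,q\rangle$ for all $q\in P$. For finite
$\varrho$, the adjoint state is $p_\varrho=-\varrho\pi$. The gradient equation
reads
\begin{equation}\label{eq:opt}
  \mu^2(y_\varrho-y_d,v)+\langle Bv,\pi\rangle=0\quad\mbox{for all }v\in Y.
\end{equation}

\subsection{A flux formulation}

We remove the dual norm by the principle of complementary energy. Let
\[
  Z^f:=\{z\in L^2(Q)^D:\ (z,\nabla q)=(f,q)\mbox{ for all }q\in P\},
\]
that is, $-\dv z=f$ in $Q$ and $z\cdot n=0$ on $\Sigma_0$. We call
$X=(y,z)\in H_Y\times Z^f$ an \emph{admissible pair}. The difference of two
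admissible pairs belongs to $V:=H_Y\times Z^0$, whose elements are written as
$w=(v,r)$. With $g(X):=\Lambda\nabla y-z$ and $g(w):=\Lambda\nabla v-r$, we
define
\begin{align*}
  \Phi(X)&:=\mu^2\|y-y_d\|^2+\|g(X)\|^2, &
  R_X(w)&:=\mu^2(y-y_d,v)+(g(X),g(w)),\\
  e(X)^2&:=\mu^2\|y-y_\varrho\|^2+\|g(X)-\nabla\pi\|^2, &
  \mathfrak{a}(w,w')&:=\mu^2(v,v')+(g(w),g(w')),
\end{align*}
and $\en{w}^2:=\mathfrak{a}(w,w)$. This is a norm even for $\mu=0$, because
$g(w)=0$ implies $Bv=0$. We write $e_\tau(X)$ and $\en{w}_\tau$ if the
integrals are taken over $\tau\subset Q$ only. Clearly,
\begin{equation}\label{eq:expand}
  \Phi(X+w)=\Phi(X)+2R_X(w)+\en{w}^2 .
\end{equation}

\begin{lemma}\label{lem:identity}
For every admissible pair $X=(y,z)$ and every $w=(v,r)\in V$,
\begin{gather}
  \Phi(X)=\Phi_\varrho+e(X)^2,\qquad
  \|B(y-y_\varrho)\|_{P^*}\le\|g(X)-\nabla\pi\|,\label{eq:identity}\\
  R_X(w)=\mu^2(y-y_\varrho,v)+(g(X)-\nabla\pi,g(w)).\label{eq:reserr}
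\end{gather}
\end{lemma}

\begin{proof}
For $q\in P$ we have
$(g(X)-\nabla\pi,\nabla q)=\langle B(y-y_\varrho),q\rangle$, which gives the
inequality. Taking $q=\pi$ and using \eqref{eq:opt}, we see that the mixed
terms vanish when $\Phi(X)$ is expanded around $(y_\varrho,\nabla\pi)$.
Finally, \eqref{eq:reserr} follows from \eqref{eq:opt} and $(r,\nabla\pi)=0$.
\end{proof}

\noindent
Thus $e(X)$ bounds the errors in the state $y$, in the control $u=By-f$, and
in the gradient of the scaled adjoint state.

\section{Space-time finite element discretization}\label{sec:fem}

\subsection{Non-characteristic bisection meshes}

Let $\T_0$ be a conforming simplicial mesh of $Q$ that satisfies the matching
condition of \cite{Stevenson}. Let $\mathbb{T}$ be the set of conforming
meshes obtained from it by newest vertex bisection \cite{Maubach,Stevenson}.
We write $\T\le\T'$ if $\T'$ refines $\T$. The set $\tree(\T)$ consists of the
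elements of $\T$ and all their ancestors. The generation $\gen\sigma$ is the
number of bisections that lead from $\T_0$ to $\sigma$, and $\gen\T$ is the
largest generation in $\T$. The \emph{star} of a vertex is the union of the
elements that contain it. A vertex is \emph{free} if it is not on $\Gamma_Y$.
We put
\[
  h_\sigma:=|\sigma|^{1/D}\simeq2^{-\gen\sigma/D},\qquad
  \hb_\sigma:=\min\{h_\sigma,1/\mu\}.
\]
Throughout, $C$ and the constants hidden in $\lesssim$, $\simeq$ and
$\mathcal{O}$ depend only on $\T_0$ and $c$. We use the following standard
facts; see \cite{Maubach,Stevenson,BDD,CKNS}.
\begin{itemize}
\item[(M1)] The simplices of generation $k$ form a conforming mesh $\U_k$. Up
  to translation and scaling by powers of two, only finitely many labeled
  simplices occur. In particular, the generations of touching elements of a
  mesh in $\mathbb{T}$ differ by at most a constant $m_1$.
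\item[(M2)] Every $\T\in\mathbb{T}$ arises by successively bisecting
  \emph{edge patches}. Such a patch consists of all elements around a common
  refinement edge, and these have the same generation. Omitting the bisections
  of all simplices of generation $\ge k$ gives a conforming mesh $\T^{(k)}$.
  The overlay $\T\vee\T'$ of two meshes belongs to $\mathbb{T}$ and has at
  most $\#\T+\#\T'$ elements.
\item[(M3)] In any sequence of refinements starting from $\T_0$, the number of
  new elements, including the conforming closure, is at most $C$ times the
  number of marked elements. The work is proportional to this number.
\end{itemize}
We assume throughout that the meshes are \emph{non-characteristic}:
\begin{equation}\label{eq:nc}
  n\cdot\Lambda n=c^2|n_x|^2-n_t^2\ne0
  \quad\mbox{for the unit normal $n$ of every face in }\mathbb{T}.
\end{equation}
By (M1) there are only finitely many normals. Hence \eqref{eq:nc} implies
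$|n\cdot\Lambda n|\gtrsim1$, and it holds for all but finitely many $c$.

\begin{remark}
Let $\T_0$ be a Kuhn triangulation of boxes with spatial edge length $h_x$ and
temporal edge length $h_t$. After scaling the boxes to cubes, all normals are
parallel to a coordinate vector or to a sum or difference of two of them. Thus
\eqref{eq:nc} just says $c\,h_t\ne h_x$. Larger and smaller time steps are
both allowed.
\end{remark}

\subsection{The discrete problem}

Until Subsection~\ref{sec:general} we assume that the data are \emph{resolved}
on a mesh $\T_d\in\mathbb{T}$. This means that $y_d$ is piecewise affine,
possibly discontinuous, and that $f$ is piecewise constant on $\T_d$. Let
$Y(\T)\subset H_Y$ be the space of continuous, piecewise affine functions, and
let $RT(\T)$ be the lowest-order Raviart--Thomas space. We put
\[
  V(\T):=Y(\T)\times(RT(\T)\cap Z^0).
\]
The fields in $RT(\T)\cap Z^0$ are piecewise constant. A pair is
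\emph{admissible on} $\T$ if $\T\ge\T_d$ and the pair belongs to
$Y(\T)\times(RT(\T)\cap Z^f)$. The discrete solution $X_\T$ is the unique
minimizer of $\Phi$, or equivalently of $e$, among these pairs.

A starting pair $X_0=(0,z_0)$ on $\T_d$ is found in $\mathcal{O}(\#\T_d)$
operations. Expand $f$ into its means on $\T_0$ and Haar functions $f_\sigma$,
one for each bisected $\sigma\in\tree(\T_d)$. The means are lifted in
$RT(\T_0)$. Each $f_\sigma$ is the negative divergence of a multiple
$z_\sigma$ of the Raviart--Thomas basis function for the face that bisects
$\sigma$, and $\|z_\sigma\|\lesssim h_\sigma\|f_\sigma\|$. Summation over the
generations gives $\|z_0\|\lesssim\|f\|$, so that
\begin{equation}\label{eq:start}
  e(X_0)\le\Phi(X_0)^{1/2}\lesssim\mu\|y_d\|+\|f\|.
\end{equation}

Let $CR(\T)$ be the Crouzeix--Raviart space with zero face means on
$\Gamma_P$, let $\nabla_h$ be the piecewise gradient, and let $\Pi^j$ be the
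$L^2$ projection onto piecewise polynomials of degree $j$. Integration by
parts shows that $(z,\nabla_hq)=(f,q)$ for $z\in RT(\T)\cap Z^f$ and
$q\in CR(\T)$. It also shows that $\nabla_hCR(\T)$ is the orthogonal
complement of $RT(\T)\cap Z^0$ in the piecewise constant fields.

\begin{remark}
For finite $\varrho$, it follows that
$\Pi^0g(X_\T)=-\varrho^{-1}\nabla_hp_h$ with some $p_h\in CR(\T)$, as in
\cite{Marini}. The state $y_h$ of $X_\T$ and $p_h$ satisfy
\begin{align*}
  \varrho^{-1}(\nabla_hp_h,\nabla_hq)+(\Lambda\nabla y_h,\nabla_hq)&=(f,q)
  &&\mbox{for all }q\in CR(\T),\\
  -(\Lambda\nabla v,\nabla_hp_h)+(y_h,v)&=(y_d,v)
  &&\mbox{for all }v\in Y(\T).
\end{align*}
For $f=0$, this is the reduced optimality system of \cite{LS,LLSY} with a
larger space for the adjoint state.
\end{remark}

\noindent
The method is quasi-optimal with respect to the approximation error
\[
  \alpha(\T)^2:=\min_{v\in Y(\T)}
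  \Big[\mu^2\|y_\varrho-v\|^2+\|B(y_\varrho-v)\|_{P^*}^2\Big]
  +\|(I-\Pi^0)\nabla\pi\|^2 .
\]

\begin{lemma}\label{lem:cea}
For every $\T\ge\T_d$ we have $e(X_\T)\lesssim\alpha(\T)$.
\end{lemma}

\begin{proof}
Let $v$ attain the minimum, and let $\pi'\in P$ be the Riesz representative of
$B(v-y_\varrho)$. Then
$\tilde z:=\Lambda\nabla v-\nabla\pi-\nabla\pi'\in Z^f$, and
$\delta:=\|(I-\Pi^0)\tilde z\|\lesssim\alpha(\T)$. Let $z$ be the element of
$RT(\T)\cap Z^f$ closest to $\tilde z$. Then $\Pi^0(\tilde z-z)=\nabla_hq$ with
$q\in CR(\T)$. Nodal averaging, followed by corrections with face and element
bubbles, gives $\tilde q\in P$ with the same face and element means as $q$ and
with $\|\nabla\tilde q\|\lesssim\|\nabla_hq\|$; cf.\ \cite{VZ}. Thus
$\Pi^0\nabla\tilde q=\nabla_hq$ and
$(z,\nabla_hq)=(f,\tilde q)=(\tilde z,\nabla\tilde q)$, whence
\[
  \|\nabla_hq\|^2=\big((I-\Pi^0)\tilde z,\nabla_hq-\nabla\tilde q\big)
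  \lesssim\delta\,\|\nabla_hq\| .
\]
Testing $-\dv\tilde z=f$ with element bubbles gives
$\|(I-\Pi^0)z\|_\tau\lesssim h_\tau\|f\|_\tau
\lesssim\|(I-\Pi^0)\tilde z\|_\tau$. Hence $\|\tilde z-z\|\lesssim\delta$. For
$X=(v,z)$ we have $g(X)-\nabla\pi=\tilde z-z+\nabla\pi'$, and
$e(X_\T)\le e(X)\lesssim\alpha(\T)$ follows.
\end{proof}

\subsection{Interpolation and residuals in $L^1$}

Let $w=(v,r)\in V(\T^+)$ for some $\T^+\in\mathbb{T}$, and let
$\sigma\in\tree(\T^+)$. For a piecewise constant field $r$, we write
$\Var_\sigma(r):=\sum_F|F|\,|[r]_F|$, where $F$ runs over the faces of $\T^+$
interior to $\sigma$ and $[\cdot]_F$ is the jump. The Poincar\'e and trace
inequalities for functions of bounded variation give
\begin{equation}\label{eq:bv}
  \min_{b\in\mathbb{R}^D}\Big[h_\sigma^{-1}\|r-b\|_{L^1(\sigma)}
  +\|r-b\|_{L^1(\partial\sigma)}\Big]\lesssim\Var_\sigma(r).
\end{equation}
We measure the deviation of $w$ from a polynomial pair on $\sigma$ by
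\[
  o_\sigma(w):=h_\sigma^{1-D/2}\Big[\hb_\sigma^{-1}
  \min_{b\in\mathbb{R}^D}\|\nabla v-b\|_{L^1(\sigma)}+\Var_\sigma(r)\Big].
\]
This vanishes for $\sigma\in\T^+$. Let $v_\sigma$ be an affine function with
the same mean on $\sigma$ as $v$, and with a minimizing $b$ as its gradient.
With
$\|\phi\|_{*,\sigma}:=\|\phi\|_{L^1(\sigma)}
+h_\sigma\|\phi\|_{L^1(\partial\sigma)}+h_\sigma\|\nabla\phi\|_{L^1(\sigma)}$,
we have
\begin{equation}\label{eq:affine}
  \|v-v_\sigma\|_{*,\sigma}\lesssim
  h_\sigma\min_b\|\nabla v-b\|_{L^1(\sigma)}
  \lesssim h_\sigma^2\Var_\sigma(\nabla v).
\end{equation}
For $\T\le\T^+$ we define $I_\T w=(I_\T v,I_\T r)\in V(\T)$ as follows. At a
free vertex $a$, the value of $I_\T v$ is the average of $v_\sigma(a)$ over
the elements $\sigma\in\T$ containing $a$. The field $I_\T r$ is the canonical
Raviart--Thomas interpolant. Note that $I_\T w=w$ for $w\in V(\T)$.

\begin{lemma}\label{lem:interp}
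For $\sigma\in\T$,
\begin{gather*}
  \|v-I_\T v\|_{*,\sigma}\lesssim h_\sigma^{D/2}\,\hb_\sigma
  \sum_{\sigma'\in\T,\ \sigma'\cap\sigma\ne\emptyset}o_{\sigma'}(w),\\
  \|r-I_\T r\|_{L^1(\sigma)}+h_\sigma\|r-I_\T r\|_{L^1(\partial\sigma)}
  \lesssim h_\sigma^{D/2}\,o_\sigma(w).
\end{gather*}
\end{lemma}

\begin{proof}
Let $a$ be a vertex of $\sigma$. The elements of its star are connected
through faces containing $a$. If $a$ is not free, it also lies on a face in
$\Gamma_Y$. Since $v$ is continuous and vanishes on $\Gamma_Y$, the
equivalence of norms for affine functions on a face gives
\[
  |I_\T v(a)-v_\sigma(a)|\lesssim h_\sigma^{1-D}
  \sum_{\sigma'\ni a}\|v-v_{\sigma'}\|_{L^1(\partial\sigma')} .
\]
The first estimate now follows from \eqref{eq:affine}. The second follows from
\eqref{eq:bv}, because
$|I_\T r-b|\lesssim h_\sigma^{1-D}\|r-b\|_{L^1(\partial\sigma)}$ on $\sigma$
for every constant vector $b$.
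\end{proof}

Now let $X=(y,z)$ be admissible on $\T$. On each element, $g(X)$ is the
gradient of a quadratic polynomial $\chi$. We introduce the affine residuals
\[
  S_\tau:=\mu^2(y-y_d)-\dv(\Lambda g(X)),\qquad
  S_F:=[g(X)]_F\cdot\Lambda n,
\]
and we let $S_F^{\rm t}$ be the tangential part of $[g(X)]_F$. On boundary
faces the jump is the trace. We set $S_F:=0$ on $\Gamma_Y$, and
$S_F^{\rm t}:=0$ on $\Sigma_0$. For $w=(v,r)\in V(\T^+)$, integration by parts
gives
\begin{equation}\label{eq:parts}
  R_X(w)=\sum_{\tau\in\T}(S_\tau,v)_\tau+\sum_F(S_F,v)_F
  -\sum_{F\not\subset\overline{\Sigma}_0}([\chi]_F,r\cdot n)_F .
\end{equation}
Let $\omega_F$ be the union of the elements containing $F$, and let $h_F$ and
$\hb_F$ be the values $h_\tau$ and $\hb_\tau$ for one of them. We put
\[
  \eta_F(X):=h_F^{D/2}\Big[\hb_F\max_{\tau\subset\omega_F}
  \|S_\tau\|_{L^\infty(\tau)}+\frac{\hb_F}{h_F}\|S_F\|_{L^\infty(F)}
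  +\|S_F^{\rm t}\|_{L^\infty(F)}\Big].
\]
The first part of the next lemma is a discrete bubble function argument;
cf.\ \cite{Verfuerth}.

\begin{lemma}\label{lem:residual}
Let $X$ be admissible on $\T$.

{\rm(a)} There is a constant $m_0$ such that, if $k\ge\gen\tau+m_0$ for the
elements $\tau\subset\omega_F$, then
\begin{equation}\label{eq:disceff}
  \eta_F(X)\lesssim\gamma:=\sup\bigg\{\frac{|R_X(w)|}{\hb_F^{-1}\|v\|+\|r\|}:\
  0\ne w\in V(\U_k),\ w=0\mbox{ outside }\omega_F\bigg\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:eff}
  \eta_F(X)\lesssim\sum_{\tau\subset\omega_F}e_\tau(X).
\end{equation}

{\rm(b)} Let $\T^+\ge\T$, and let $\eta$ be the maximum of $\eta_F(X)$ over
the faces of $\T$ that share a vertex with an element of $\T\setminus\T^+$.
Then
\[
  |R_X(w-I_\T w)|\lesssim\eta\sum_{\sigma\in\T\setminus\T^+}o_\sigma(w)
  \quad\mbox{for all }w\in V(\T^+).
\]
\end{lemma}

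\begin{proof}
(a) We write $h=h_F$. Let $G$ be either $F$ or an element in $\omega_F$, and
let $S\ne0$ be affine on $G$. For $G=F$, extend $S$ constantly in the normal
direction. Multiply $S/\|S\|_{L^\infty(G)}$ by the polynomial bubble of $G$,
and let $\phi$ be the nodal interpolant of this product on $\U_k$. Then
$|\phi|+h|\nabla\phi|\lesssim1$, and the interpolation error is
$\mathcal{O}(2^{-m_0/D})$ in the maximum norm. Hence
$(S,\phi)_G\gtrsim|G|\,\|S\|_{L^\infty(G)}$ if $m_0$ is large enough. We insert
$w=(\phi,0)$ into \eqref{eq:parts}, first with $S=S_\tau$ and then with
$S=S_F$. This bounds the first two terms of $\eta_F$ by $C\gamma$.

For the third term, let $s$ be a unit tangent of $F$, take $G=F$ and
$S=S_F^{\rm t}\cdot s$, and put $r:=(\partial_s\phi)n-(\partial_n\phi)s$. On
every face of $\U_k$, the normal component of $r$ is a tangential derivative
of $\phi$. It is therefore continuous, and it vanishes on faces where $\phi$
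does. Thus $(0,r)\in V(\U_k)$, and
\[
  R_X(0,r)=-([\chi]_F,\partial_s\phi)_F=(S,\phi)_F,\qquad
  \|r\|\lesssim h^{D/2-1}.
\]
This proves \eqref{eq:disceff}. For the smallest permitted $k$, an inverse
inequality gives $\en{w}\lesssim\hb_F^{-1}\|v\|+\|r\|$. Now \eqref{eq:eff}
follows from \eqref{eq:reserr}.

(b) The function $v-I_\T v$ vanishes on all elements and faces that share no
vertex with $\T\setminus\T^+$. On the others we estimate the first two sums of
\eqref{eq:parts} by H\"older's inequality and Lemma~\ref{lem:interp}. The
function $(r-I_\T r)\cdot n$ has zero mean on every face $F$, and it vanishes
unless $F$ is a face of some $\sigma\in\T\setminus\T^+$. The oscillation of
$[\chi]_F$ is at most $Ch_F\|S_F^{\rm t}\|_{L^\infty(F)}$. By
Lemma~\ref{lem:interp}, this face contributes at most $C\eta\,o_\sigma(w)$ to
the third sum.
\end{proof}

\subsection{An inverse estimate for the wave operator}

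The next lemma replaces ellipticity, and it is the only place where
\eqref{eq:nc} is used. Part (a) leads to the fast solver. Part (b) leads to
instance optimality, since its right-hand side does not contain the error
of~$X$.

\begin{lemma}\label{lem:inverse}
Let $w\in V(\T^+)$. The estimate
\begin{equation}\label{eq:inverse}
  o_\sigma(w)\lesssim\sum_{\tau\in\T^+,\ \tau\subset\sigma}
  \Big(\frac{h_\tau}{h_\sigma}\Big)^{D/2-1}\epsilon_\tau
\end{equation}
holds in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\sigma\in\tree(\T^+)$ and $\epsilon_\tau=\en{w}_\tau$;
\item[\rm(b)] $\sigma\in\T$ for some $\T\le\T^+$, and
  $\epsilon_\tau=e_\tau(X+w)$, where $X$ is admissible on $\T$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\sigma'\in\tree(\T^+)$ with $\sigma'\subset\sigma$, we put
$\beta(\sigma'):=\sum_{\tau\subset\sigma'}h_\tau^{D/2-1}\epsilon_\tau$. We have
to show that
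\begin{equation}\label{eq:goal}
  \hb_\sigma^{-1}\min_b\|\nabla v-b\|_{L^1(\sigma)}+\Var_\sigma(r)
  \lesssim\beta(\sigma).
\end{equation}
For $\mu>0$ we define an affine function $A$ on $\sigma$. In case (a), $A:=0$.
In case (b), $A:=-\mu^{-2}S_\sigma$, where $S_\sigma$ is the element residual
of $X$.

\emph{Step 1: Jumps.} Let $F=\tau_1\cap\tau_2$ be a face of $\T^+$ interior to
$\sigma$, and put $j:=[g(w)]_F$ and
$\epsilon:=\epsilon_{\tau_1}+\epsilon_{\tau_2}$. Since $v$ and $r\cdot n$ are
continuous, there is $\kappa\in\mathbb{R}$ with
\[
  [\nabla v]_F=\kappa n,\qquad j\cdot n=\kappa\,n\cdot\Lambda n,\qquad
  [r]_F=\kappa\Lambda n-j .
\]
By \eqref{eq:nc}, $|\kappa|+|[r]_F|\lesssim|j|$. We claim that
$h_F^{D/2}|j|\lesssim\epsilon$. In case (a) this is immediate.

In case (b), $j$ is also the jump of $g(X+w)$, and we apply \eqref{eq:eff} to
$X+w$ on $\T^+$. This bounds the tangential part $j^{\rm t}$ of $j$. If
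$\mu h_F\le1$, it also bounds
\[
  j\cdot\Lambda n=(j\cdot n)(n\cdot\Lambda n)+j^{\rm t}\cdot\Lambda n,
\]
and hence $j\cdot n$, again by \eqref{eq:nc}. If $\mu h_F>1$, we use that the
element residual of $X+w$ equals $\mu^2(v-A)$ on $\tau_1$ and on $\tau_2$.
Then \eqref{eq:eff} gives
\[
  h_F^{D/2}|j\cdot n|\lesssim h_F^{D/2}|\kappa|
  \lesssim h_F^{D/2-1}\|v-A\|_{L^\infty(\omega_F)}
  \lesssim\frac{\epsilon}{\mu h_F}\le\epsilon .
\]
This proves the claim. Summing over the faces, we obtain
\begin{equation}\label{eq:var}
  \Var_{\sigma'}(\nabla v)+\Var_{\sigma'}(r)+\Var_{\sigma'}(g(w))
  \lesssim\beta(\sigma').
\end{equation}
If $\mu h_\sigma\le1$, then \eqref{eq:goal} follows from \eqref{eq:bv} and
\eqref{eq:var}. So let $\mu h_\sigma>1$.

\emph{Step 2: The scale $1/\mu$.} We descend from $\sigma$ in $\tree(\T^+)$,
and stop at $\sigma'$ as soon as $\sigma'\in\T^+$ or $\mu h_{\sigma'}\le1$.
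The resulting simplices partition $\sigma$. Fix one of them and write
$h=h_{\sigma'}$. Then $\mu h\gtrsim1$. Moreover, either $v=v_{\sigma'}$ on
$\sigma'$, or $\mu h\le1$. In both cases, \eqref{eq:affine} and \eqref{eq:var}
give
\begin{equation}\label{eq:step2a}
  \mu\|v-v_{\sigma'}\|_{*,\sigma'}\lesssim h\,\beta(\sigma').
\end{equation}
Next, let $\phi$ be a Lipschitz function that vanishes outside $\sigma'$ and
on $\partial\sigma'$, with $|\phi|+h|\nabla\phi|\le1$. We claim that
\begin{equation}\label{eq:step2b}
  \mu\,|(v-A,\phi)|\lesssim h\,\beta(\sigma').
\end{equation}
In case (a), this holds because
$\mu\|v\|_{L^1(\sigma')}\le\sum_{\tau\subset\sigma'}h_\tau^{D/2}\epsilon_\tau
\le h\beta(\sigma')$. In case (b), we have for every constant vector $b$
\[
  \mu^2(v-A,\phi)=R_{X+w}(\phi,0)-(g(w)-b,\Lambda\nabla\phi).
\]
By \eqref{eq:reserr}, \eqref{eq:bv} and \eqref{eq:var}, the right-hand side is
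bounded by a multiple of
\[
  (\mu+h^{-1})\sum_{\tau\subset\sigma'}h_\tau^{D/2}\epsilon_\tau
  +\beta(\sigma')\lesssim\mu h\,\beta(\sigma'),
\]
which proves \eqref{eq:step2b}.

\emph{Step 3: Summation.} We choose for $\phi$ a normalized product of the
affine function $v_{\sigma'}-A$ and the bubble of $\sigma'$. Then
\eqref{eq:step2a} and \eqref{eq:step2b} yield
$\mu\|v_{\sigma'}-A\|_{L^1(\sigma')}\lesssim h\beta(\sigma')$. An inverse
inequality and \eqref{eq:step2a} now give
$\mu\|\nabla(v-A)\|_{L^1(\sigma')}\lesssim\beta(\sigma')$. Since $\nabla A$ is
constant on $\sigma$ and $\beta$ is additive, \eqref{eq:goal} follows by
summation over $\sigma'$, together with \eqref{eq:var}.
\end{proof}

\section{Solvers}\label{sec:solver}

\subsection{A multilevel estimate}

We call $w=(v,r)$ \emph{balanced at} a vertex $a$ if $a$ is not free or
$\int_Qv=0$. This condition will be needed in Subsection~\ref{sec:data}. With
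a mesh $\T$ we associate two families of spaces of bounded dimension.

The \emph{multilevel spaces} are $V(\T_0)$ and
\[
  W_{k,a}:=\{w\in V(\T^{(k+1)}):\ w=0\mbox{ outside }\omega,\
  w\mbox{ is balanced at }a\}.
\]
Here $k\ge0$, and $a$ is a vertex of $\T^{(k)}$ whose star $\omega$ in
$\T^{(k)}$ contains an element of $\T^{(k)}\setminus\T^{(k+1)}$. All these
spaces are contained in $V(\T)$.

The \emph{enrichment spaces} will only be used in Section~\ref{sec:adaptive}.
Put $m:=m_0+m_1+1$, and let $L\ge1$ be given. If $a$ is a vertex of $\T$, and
the smallest generation $j$ in its star $\omega$ satisfies $j<L$, we set
\[
  \widehat W_a:=\{w\in V(\U_{j+m}):\ w=0\mbox{ outside }\omega,\
  w\mbox{ is balanced at }a\}.
\]

In each space we fix an $\mathfrak{a}$-orthonormal basis, using translated
bases for translated spaces. The basis functions are called \emph{multilevel
atoms} and \emph{enrichment atoms}, respectively. There are
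$\mathcal{O}(\#\T)$ of them.

\begin{theorem}\label{thm:multilevel}
Assume \eqref{eq:nc}, and let $\gen\T\le L+m$. Let $R$ be a linear functional
on $V(\T)$ with $|R(\psi)|\le\vartheta$ for all multilevel atoms $\psi$. Then,
for every $\T^+\ge\T$,
\begin{equation}\label{eq:multilevel}
  |R(I_\T w)|\lesssim\vartheta\,\lambda_L\,(\#\T^+)^{1/2}\,\en{w}
  \quad\mbox{for all }w\in V(\T^+).
\end{equation}
Furthermore, if $\varphi\in Y(\T^{(k)})$ is the nodal basis function at a free
vertex of an element $\sigma\in\T^{(k)}$, then
\begin{equation}\label{eq:hat}
  |R(\varphi,0)|\lesssim\vartheta\,h_\sigma^{D/2}\,\hb_\sigma^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
On each multilevel space we have $|R(\cdot)|\lesssim\vartheta\en{\cdot}$.

We first prove \eqref{eq:hat}. For $k\ge1$, the node of $\varphi$ is a vertex
$a$ of $\T^{(k-1)}$, or the midpoint of an edge of $\T^{(k-1)}$, in which case
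we let $a$ be an endpoint. The support of $\varphi$ lies in the star of $a$ in
$\T^{(k-1)}$. There are three possibilities.
\begin{itemize}
\item No element of this star is bisected in $\T^{(k)}$. Then $\varphi$ is a
  nodal basis function of $\T^{(k-1)}$, and we continue with it on that mesh.
\item Some element is bisected, and $a$ is not free. Then
  $(\varphi,0)\in W_{k-1,a}$, and we stop.
\item Some element is bisected, and $a$ is free. Let $\varphi'$ be the multiple
  of the nodal basis function of $\T^{(k-1)}$ at $a$ that has the same
  integral as $\varphi$. Then $(\varphi-\varphi',0)\in W_{k-1,a}$, and we
  continue with $\varphi'$.
\end{itemize}
This writes $(\varphi,0)$ as a sum with at most one term from $V(\T_0)$ and at
most one term from a space $W_{i,a}$ for each $i<k$. The star belonging to the
latter contains an element of generation $i$ and the support of $\varphi$. It
therefore has size $H\simeq2^{-i/D}\gtrsim h_\sigma$. All functions
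$\varphi,\varphi',\dots$ have the same integral, which is of the order
$h_\sigma^D$. So this term has energy norm at most
$Ch_\sigma^DH^{-D/2}\hb_\sigma^{-1}$. The same holds with $H\simeq1$ for the
term in $V(\T_0)$. Summing the geometric series gives \eqref{eq:hat}.

For \eqref{eq:multilevel}, put $w_k=(v_k,r_k):=I_{\T^{(k)}}w$, so that
$I_\T w=w_0+\sum_k(w_{k+1}-w_k)$. For
$\sigma\in\T^{(k)}\setminus\T^{(k+1)}$, let $O_\sigma$ be the sum of
$o_{\sigma'}(w)$ over all $\sigma'\in\T^{(k)}\cup\T^{(k+1)}$ that touch
$\sigma$. Lemma~\ref{lem:interp} and inverse inequalities on the children of
$\sigma$ give
\[
  \|v_{k+1}-v_k\|_{L^\infty(\sigma)}\lesssim
  h_\sigma^{-D/2}\,\hb_\sigma\,O_\sigma,\qquad
  \|r_{k+1}-r_k\|_\sigma\lesssim O_\sigma .
\]
The function $v_{k+1}-v_k$ vanishes at every vertex that lies in no such
$\sigma$. We expand it in the nodal basis of $\T^{(k+1)}$ and use
\eqref{eq:hat}. The field $r_{k+1}-r_k$ has zero normal component on every
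face of $\T^{(k)}$ that is not bisected. By (M2), it is therefore the sum of
its restrictions to the bisected edge patches, and each restriction belongs to
$Z^0$. It defines an element of $W_{k,a}$, where $a$ is an endpoint of the
edge. Altogether,
\[
  |R(w_{k+1}-w_k)|\lesssim\vartheta
  \sum_{\sigma\in\T^{(k)}\setminus\T^{(k+1)}}O_\sigma .
\]
On $\T_0$, the equivalence of norms and Lemma~\ref{lem:interp} give
\[
  \en{w_0}\lesssim\mu\|v_0\|_{L^1(Q)}+\|g(w_0)\|_{L^1(Q)}
  \lesssim\en{w}+\sum_{\sigma\in\T_0}o_\sigma(w).
\]
By (M1), each $\sigma'$ occurs in a bounded number of the sums $O_\sigma$.
Hence
\[
  |R(I_\T w)|\lesssim\vartheta\Big[\en{w}
  +\sum_{\sigma\in\tree(\T)}o_\sigma(w)\Big].
\]
We apply Lemma~\ref{lem:inverse}(a) and exchange the sums. For fixed
$\tau\in\T^+$, the weights $(h_\tau/h_\sigma)^{D/2-1}$ decay geometrically
along the ancestors $\sigma$ if $D\ge3$. For $D=2$ they are equal to one, and
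there are $\mathcal{O}(L)$ of them. Thus
\[
  \sum_{\sigma\in\tree(\T)}o_\sigma(w)\lesssim
  \lambda_L\sum_{\tau\in\T^+}\en{w}_\tau
  \le\lambda_L(\#\T^+)^{1/2}\en{w}.\qedhere
\]
\end{proof}

\subsection{Fast relaxation}\label{sec:data}

To \emph{relax} an atom $\phi\in V(\T)$ means to replace $X$ by
$X-R_X(\phi)\phi$. By \eqref{eq:expand}, this lowers $\Phi$ by $R_X(\phi)^2$.
It changes the residual $R_X(\psi)$ of any atom $\psi$ by
$-R_X(\phi)\,\mathfrak{a}(\phi,\psi)$. For a coarse $\phi$, a large part of
all atoms may be affected. However, only few different increments occur.

Consider an atom $\psi$ of $W_{k,a}$ or $\widehat W_a$. We call $a$ its
\emph{anchor}, and the smallest generation $j$ in the underlying star its
\emph{generation}. Then $\psi\in V(\U_{j+m})$. Two atoms of the same family and
generation have the same \emph{type} if the translation between their anchors
maps the elements of one star onto those of the other, and one atom onto the
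other. A local space is determined by its labeled star, the subdivision of the
star, and the boundary conditions on it. By (M1), there is therefore only a
bounded number of types in each generation. The \emph{carrier} of a point in
$\U_k$ is the relatively open subsimplex of $\U_k$, of any dimension, that
contains it.

\begin{lemma}\label{lem:translate}
Let $\phi\in V(\U_k)$, and let $\psi$ and $\psi'$ be atoms of the same type
and of generation at least $k$. If their anchors have the same carrier $S$ in
$\U_k$, then $\mathfrak{a}(\phi,\psi)=\mathfrak{a}(\phi,\psi')$.
\end{lemma}

\begin{proof}
Let $a,a'$ be the anchors, and let $v_\phi,v_\psi$ be the first components of
$\phi,\psi$. An element $\tau$ of the star of $\psi$ lies in some
$\sigma\in\U_k$, and $S\subset\sigma$. Its translate $\tau'=\tau+a'-a$ also
lies in an element of $\U_k$. The tangent cones of $\sigma$ at $a$ and at $a'$
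coincide. Hence $\tau'$ and $\sigma$ have common interior points, and
$\tau'\subset\sigma$. On $\sigma$, the field $g(\phi)$ is constant, and the
translation changes $v_\phi$ by $v_\phi(a')-v_\phi(a)$. This number does not
depend on $\tau$. Therefore
\[
  \mathfrak{a}(\phi,\psi')-\mathfrak{a}(\phi,\psi)
  =\mu^2\big(v_\phi(a')-v_\phi(a)\big)\int_Qv_\psi .
\]
Both atoms are balanced. So either the integral vanishes, or
$a,a'\in\Gamma_Y$, where $v_\phi=0$.
\end{proof}

\noindent
We count exact arithmetic operations, comparisons and memory accesses.

\begin{proposition}\label{prop:data}
Let $X$ be admissible on $\T$, and let all meshes have generation at most
$L+m$. After a setup of $\mathcal{O}(L\,\#\T)$ operations, one can
\begin{itemize}
\item[\rm(i)] find in each family an atom with the largest $|R_X(\psi)|$ in
  $\mathcal{O}(L)$ operations;
\item[\rm(ii)] relax an atom that belongs to $V(\T)$ in $\mathcal{O}(L^2)$
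  operations;
\item[\rm(iii)] refine $\T$ with $\mathcal{O}(L)$ operations per new element.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The iterate.} We store $X$ and $(y-y_d,g(X))$ as sums of polynomials,
each attached to a simplex of $\tree(\T)$ and extended by zero. Each simplex
also stores the moments of degree at most one of all terms attached to it or
to its descendants. Adding a multiple of an atom changes $\mathcal{O}(1)$
polynomials and the moments at their ancestors. The full moments on a simplex
are obtained by also collecting the polynomials at its ancestors. Thus we can
update $X$, or evaluate a single residual $R_X(\psi)$, in $\mathcal{O}(L)$
operations. The residuals of the atoms of $V(\T_0)$ are always computed in
this way.

\emph{The residuals.} For each of the $\mathcal{O}(L)$ types we keep a search
tree. Let $j$ be the generation of the type. Below the root, the nodes on
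level $k=0,\dots,j$ are the carriers in $\U_k$ of the anchors of the atoms of
this type. Carriers are nested, and each node has a bounded number of
children. The atoms are attached as leaves to the nodes on level $j$, again in
bounded number. We use the standard technique of lazy range updates. Every
node holds an offset, and the residual of an atom is the sum of the offsets on
its path to the root. Every node also holds the largest and the smallest sum
of offsets on a path from it down to a leaf. Then each of the following takes
$\mathcal{O}(L)$ operations: locating a node, adding a number to all residuals
below it, and inserting or deleting an atom. For (i), we compare the roots and
descend in one tree.

\emph{Relaxation.} The relaxed atom $\phi$ belongs to some $V(\U_k)$ and is
supported on $\mathcal{O}(1)$ elements of $\U_k$. In each generation $j<k$,
only $\mathcal{O}(1)$ atoms overlap $\phi$. Their anchors lie in the ancestors
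of generation $j$ of these elements. We locate and update them one by one. An
atom of generation at least $k$ can overlap $\phi$ only if the carrier of its
anchor in $\U_k$ is one of $\mathcal{O}(1)$ subsimplices. By
Lemma~\ref{lem:translate}, one addition to a subtree for each such carrier and
each type updates all these atoms. The increment is computed from any leaf of
the subtree. In total there are $\mathcal{O}(L)$ updates of cost
$\mathcal{O}(L)$.

\emph{Refinement.} The bisection of an edge patch of generation $i$ affects
only the spaces anchored at its old and new vertices. Among the spaces
$W_{k,a}$, it affects only those with $|k-i|\le C$, by (M1). We find the
corresponding stars by descending in $\tree(\T)$, delete the old atoms,
evaluate the residuals of the new ones, and insert them.
\end{proof}

\subsection{The multilevel Gauss--Southwell iteration}

On a fixed mesh, each step of our solver relaxes a multilevel atom with the
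largest residual in modulus.

\begin{theorem}\label{thm:solver}
Assume \eqref{eq:nc}. Let the data be resolved on $\T\in\mathbb{T}$, let
$N=\#\T$, and let $\gen\T\le L$ with $L\ge1$. For every
$\varrho\in(0,\infty]$ and every starting pair $X^0$ that is admissible on
$\T$, the iterates satisfy
\[
  \en{X^i-X_\T}^2\le\Big(1-\frac{1}{C\lambda_L^2N}\Big)^i\,
  \en{X^0-X_\T}^2 .
\]
Hence $\mathcal{O}(N\lambda_L^2L^2\log\varepsilon^{-1})$ operations, including
the setup, reduce the error by a factor $\varepsilon\in(0,1/2)$.
\end{theorem}

\begin{proof}
Let $w=X^i-X_\T$, and let $\vartheta$ be the largest residual in modulus.
Since $R_{X_\T}$ vanishes on $V(\T)$, we have
$\Phi(X^i)-\Phi(X_\T)=\en{w}^2=R_{X^i}(w)$. Theorem~\ref{thm:multilevel} with
$\T^+=\T$ gives $\en{w}\lesssim\vartheta\lambda_L\sqrt N$. The next step lowers
$\en{w}^2$ by $\vartheta^2$, which proves the contraction. The operation count
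follows from Proposition~\ref{prop:data}.
\end{proof}

\section{Adaptive solvers}\label{sec:adaptive}

\subsection{Resolved data}

We now let the enrichment atoms compete with the multilevel atoms. The input
consists of the data mesh $\T_d$, a budget $\mathcal{N}\ge\#\T_d$, a depth
$L\ge\max\{1,\gen\T_d\}$, and an accuracy parameter $M\ge1$. We put
$K:=\lambda_L\sqrt M$, and start with $\T=\T_d$, $X=X_0$, and a counter equal
to zero. The following steps are repeated until the counter reaches
$\mathcal{N}$.
\begin{enumerate}
\item Determine the largest value $\vartheta$ of $|R_X(\psi)|$ among the
  multilevel atoms, and the largest value $\zeta$ among the enrichment atoms.
  An empty maximum is zero.
\item If $K\vartheta\ge\zeta$, relax a maximizing multilevel atom, and increase
  the counter by $K^{-2}$.
\item Otherwise, take a maximizing enrichment atom $\psi$, of generation $j$.
  Bisect the elements of its star down to generation $j+m$, and complete the
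  mesh, so that $\psi\in V(\T)$. Relax $\psi$, and increase the counter by
  one.
\end{enumerate}
Step 3 is a maximum marking strategy. Neither the mesh is coarsened, nor is a
discrete problem solved exactly.

\begin{theorem}\label{thm:adaptive}
Assume \eqref{eq:nc}, and let the data be resolved on $\T_d$. For every
$\varrho\in(0,\infty]$, the algorithm ends after
$\mathcal{O}(\mathcal{N}M\lambda_L^2L^2)$ operations with a mesh of
$\mathcal{O}(\mathcal{N})$ elements and an admissible pair $X$ on it. For all
$\T^*\ge\T_d$ with $\#\T^*\le\mathcal{N}$ and $\gen\T^*\le L$,
\begin{equation}\label{eq:instance}
  e(X)^2\le\Big(1+C\,\frac{\#\T^*}{\mathcal{N}}\Big)\,e(X_{\T^*})^2
  +e^{-M/C}\,e(X_0)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Step 3 is executed at most $\mathcal{N}+1$ times, and marks $\mathcal{O}(1)$
simplices each time. The mesh $\T_d$ can be obtained from $\T_0$ by marking at
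most $\#\T_d$ simplices. By (M3), $\#\T\lesssim\mathcal{N}$ throughout. Also
$\T\le\U_{L+m}$, because $\U_{L+m}$ is conforming. There are
$\mathcal{O}(K^2\mathcal{N})$ relaxations, and the operation count follows
from Proposition~\ref{prop:data}.

Write $N_*=\#\T^*$ and $e_*=e(X_{\T^*})$. For the current pair $X$ and the
current mesh $\T$, put
\[
  \Delta:=e(X)^2-e_*^2,\qquad w:=X_{\T^*}-X,\qquad \T^+:=\T\vee\T^* .
\]
By \eqref{eq:expand} and \eqref{eq:identity},
\begin{equation}\label{eq:gap}
  \Delta=-2R_X(w-I_\T w)-2R_X(I_\T w)-\en{w}^2 .
\end{equation}

We first show that the number $\eta$ in Lemma~\ref{lem:residual}(b) satisfies
$\eta\lesssim\zeta+\vartheta$. Let the face $F$ share a vertex $a$ with an
element of $\T\setminus\T^+$. That element has generation less than $L$. So
$\widehat W_a\subset V(\U_{j+m})$ is defined, and $\omega_F$ lies in the star
of $a$. Let $w'=(v',r')$ be a test function in \eqref{eq:disceff} with
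$k=j+m$. If $a$ is not free, then $w'\in\widehat W_a$. Otherwise, let
$\varphi$ be the nodal basis function of $\T$ at $a$, and put
$t:=\int v'/\int\varphi$. Then $|t|\lesssim h_F^{-D/2}\|v'\|$ and
$w'-t(\varphi,0)\in\widehat W_a$. In both cases, an inverse inequality and
\eqref{eq:hat} give
\[
  |R_X(w')|\lesssim(\zeta+\vartheta)\big(\hb_F^{-1}\|v'\|+\|r'\|\big).
\]
By \eqref{eq:disceff}, $\eta\lesssim\zeta+\vartheta$.

The elements of $\T^+$ inside elements of $\T\setminus\T^+$ belong to $\T^*$,
and the weights in \eqref{eq:inverse} are at most one. Thus
Lemmas~\ref{lem:residual}(b) and~\ref{lem:inverse}(b) yield
\[
  |R_X(w-I_\T w)|\lesssim(\zeta+\vartheta)\sum_{\tau\in\T^*}e_\tau(X_{\T^*})
  \le(\zeta+\vartheta)\,N_*^{1/2}e_* .
\]
Since $\#\T^+\lesssim\mathcal{N}$, Theorem~\ref{thm:multilevel} and Young's
inequality give
\[
  2|R_X(I_\T w)|-\en{w}^2\le C\vartheta^2\lambda_L^2\mathcal{N} .
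\]
With $s:=\max\{\zeta,K\vartheta\}$, we obtain from \eqref{eq:gap}
\[
  \Delta\le C\big(s\,N_*^{1/2}e_*+s^2\mathcal{N}/M\big).
\]

Let $\theta\in\{K^{-2},1\}$ be the increment of the counter in the current
step. In both branches, the step lowers $\Delta$ by exactly $\theta s^2$. We
may assume that $\Delta$ remains positive until the end, since otherwise
\eqref{eq:instance} is clear. By the last estimate, the new value $\Delta'$
satisfies at least one of
\[
  \Delta'\le\Delta-\frac{\theta\Delta^2}{CN_*e_*^2},\qquad
  \Delta'\le\Big(1-\frac{\theta M}{C\mathcal{N}}\Big)\Delta ,
\]
where only the second occurs if $e_*=0$. The first inequality implies
$1/\Delta'\ge1/\Delta+\theta/(CN_*e_*^2)$. The increments $\theta$ add up to
at least $\mathcal{N}$, so the steps of one of the two kinds contribute at
least $\mathcal{N}/2$. Since $\Delta$ never increases, its final value is at
most $CN_*e_*^2/\mathcal{N}$ in the first case, and at most
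$e^{-M/C}e(X_0)^2$ in the second.
\end{proof}

\subsection{General data}\label{sec:general}

Let now $y_d,f\in L^2(Q)$ be arbitrary. We define the data oscillation and the
best approximation error by
\begin{gather*}
  \osc(\T)^2:=\sum_{\tau\in\T}\Big[\mu^2\|(I-\Pi^1)y_d\|_\tau^2
  +h_\tau^2\|(I-\Pi^0)f\|_\tau^2\Big],\\
  E_{N,L}:=\min\big\{\alpha(\T)+\osc(\T):\
  \T\in\mathbb{T},\ \#\T\le N,\ \gen\T\le L\big\}.
\end{gather*}
The evaluation of the two projections and their errors on one simplex counts
as one operation. The local terms of $\osc^2$ on two children add up to at
most the term on their parent. For such functionals, the tree algorithm of
Binev and DeVore \cite{BD} finds a bisection tree with $\mathcal{O}(N)$ leaves
whose error is at most a constant times the least error of a tree with at most
$N$ leaves. It needs $\mathcal{O}(N\log N)$ operations.

Given $N$, $L$ and $M$, we compute this tree, cut it off at generation $L$,
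and let $\T_d$ be its conforming completion. We replace the data by $\Pi^1y_d$
and $\Pi^0f$ on $\T_d$, and run the algorithm of the preceding subsection with
$\mathcal{N}:=\#\T_d+N$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:nc}. Let $\varrho\in(0,\infty]$, $y_d,f\in L^2(Q)$,
$N\ge\#\T_0$, and $L,M\ge1$. The above procedure needs
$\mathcal{O}(NM\lambda_L^2L^2+N\log N)$ operations. It returns a mesh with
$\mathcal{O}(N)$ elements and a finite element pair $X=(y,z)$ on it. With
$u:=By-f$,
\[
  \mu\|y_\varrho-y\|+\|u_\varrho-u\|_{P^*}+\|\nabla\pi-g(X)\|
  \le C\,E_{N,L}+C\,e^{-M/C}\big(\mu\|y_d\|+\|f\|\big).
\]
All constants depend only on $\T_0$ and $c$.
\end{theorem}

\begin{proof}
By (M3), $\#\T_d\lesssim N$, and $\T_d\le\U_L$. The bounds on the work and on
the mesh follow from Theorem~\ref{thm:adaptive}.

Let $\T'$ attain the minimum in $E_{N,L}$. A leaf of the truncated tree is a
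leaf of the original tree or an element of $\U_L$. The oscillation does not
increase under refinement, and $\T'\le\U_L$. Hence
\[
  \osc(\T_d)^2\le C\osc(\T')^2+\osc(\U_L)^2\lesssim\osc(\T')^2 .
\]
Let a hat denote the quantities that belong to the projected data. By the
Poincar\'e inequality,
$\mu\|y_d-\hat y_d\|+\|f-\hat f\|_{P^*}\lesssim\osc(\T_d)$. The map
$(\mu y_d,f)\mapsto(\mu y_\varrho,By_\varrho)$ is the orthogonal projection of
$L^2(Q)\times P^*$ onto $\{(\mu v,Bv):v\in Y\}$. This projection and its
complement are non-expansive. Therefore
\begin{equation}\label{eq:perturb}
  \mu\|y_\varrho-\hat y_\varrho\|+\|B(y_\varrho-\hat y_\varrho)\|_{P^*}
  +\|\nabla(\pi-\hat\pi)\|\lesssim\osc(\T')\le E_{N,L}.
\end{equation}
The mesh $\T^*:=\T'\vee\T_d$ is permitted in Theorem~\ref{thm:adaptive}. By
Lemma~\ref{lem:cea} and \eqref{eq:perturb},
\[
  \hat e(\hat X_{\T^*})\lesssim\hat\alpha(\T^*)\le\hat\alpha(\T')
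  \lesssim E_{N,L}.
\]
Now \eqref{eq:instance} and \eqref{eq:start} bound $\hat e(X)$ by the asserted
right-hand side. Since $u_\varrho-u=B(y_\varrho-y)$, the theorem follows from
\eqref{eq:identity}, \eqref{eq:perturb} and the triangle inequality.
\end{proof}

\begin{remark}
The depth $L$ enters only the work and the class of competing meshes. For
$L\ge N$, all meshes in $\mathbb{T}$ with at most $N$ elements compete.
Suppose that $E_{N,L}$ decays like $N^{-s}$ with $L$ proportional to $\log N$,
that is, on meshes whose smallest element is bounded below by a power of
$1/N$. Then a sufficiently large multiple of $\log N$ is a suitable $M$. For
$d\ge2$, the accuracy $\varepsilon$ is reached with a number of elements of
the order $\varepsilon^{-1/s}$, and with work of the order
$\varepsilon^{-1/s}|\log\varepsilon|^3$.
\end{remark}

\begin{remark}
For $\varrho=\infty$ we have $\mu=0$ and $\pi=0$. Theorem~\ref{thm:main} then
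compares the error $\|B(y_\infty-y)\|_{P^*}$, which is equivalent to the error
in $Y$ and bounds the error in $L^2(Q)$, with the best piecewise linear
approximation of the solution of $By=f$ in the same norm, plus the oscillation
of $f$.
\end{remark}

\section{Conclusion and outlook}\label{sec:end}

On non-characteristic bisection meshes, the energy regularized OCP for the
wave equation can be solved for any prescribed $\varrho$ at a cost that is
linear in the number of elements, up to powers of the refinement depth and
logarithmic factors. The same iteration constructs meshes that are instance
optimal, up to data oscillation and an exponentially small algebraic error.
Both statements are uniform in $\varrho$ and include the wave equation itself.

Several restrictions remain. We have not treated the $L^2$ regularization,
variable wave speeds, or control and state constraints. The proof is tied to
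lowest-order elements through the exponent $D/2-1\ge0$ in \eqref{eq:inverse}.
Our constants are not uniform as a face direction approaches the light cone.
The iteration is sequential, and we have not tested it numerically. For
$\varrho=h^2$, the solvers of \cite{LLSY} are simpler and parallel. It would
be of interest to find a parallel method with the properties proved here.

\begin{thebibliography}{99}

\bibitem{BCDD} A.~R. Barron, A.~Cohen, W.~Dahmen, and R.~A. DeVore.
Approximation and learning by greedy algorithms.
{\em Ann. Statist.}, 36:64--94, 2008.

\bibitem{BSZ} A.~Beigl, J.~Sogn, and W.~Zulehner.
Robust preconditioners for multiple saddle point problems and applications to
optimal control problems.
{\em SIAM J. Matrix Anal. Appl.}, 41:1590--1615, 2020.

\bibitem{BDD} P.~Binev, W.~Dahmen, and R.~DeVore.
Adaptive finite element methods with convergence rates.
{\em Numer. Math.}, 97:219--268, 2004.

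\bibitem{BD} P.~Binev and R.~DeVore.
Fast computation in adaptive tree approximation.
{\em Numer. Math.}, 97:193--217, 2004.

\bibitem{CKNS} J.~M. Casc\'on, C.~Kreuzer, R.~H. Nochetto, and K.~G. Siebert.
Quasi-optimal convergence rate for an adaptive finite element method.
{\em SIAM J. Numer. Anal.}, 46:2524--2550, 2008.

\bibitem{CNX} L.~Chen, R.~H. Nochetto, and J.~Xu.
Optimal multilevel methods for graded bisection grids.
{\em Numer. Math.}, 120:1--34, 2012.

\bibitem{CDPX} A.~Cohen, R.~DeVore, P.~Petrushev, and H.~Xu.
Nonlinear approximation and the space $BV(\mathbb{R}^2)$.
{\em Amer. J. Math.}, 121:587--628, 1999.

\bibitem{Dahmen} W.~Dahmen.
Convergence of adaptive least squares finite element methods, 2026.
arXiv:2611.10278.

\bibitem{DT} R.~A. DeVore and V.~N. Temlyakov.
Some remarks on greedy algorithms.
{\em Adv. Comput. Math.}, 5:173--187, 1996.

\bibitem{DKS} L.~Diening, C.~Kreuzer, and R.~Stevenson.
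Instance optimality of the adaptive maximum strategy.
{\em Found. Comput. Math.}, 16:33--68, 2016.

\bibitem{FGN} M.~Feischl, B.~Gr\"a{\ss}le, and D.~Niederkofler.
Instance optimality of a space-time adaptive Radau method, 2026.
arXiv:2611.40978.

\bibitem{FGK} T.~F\"uhrer, R.~Gonz\'alez, and M.~Karkulik.
Well-posedness of first-order acoustic wave equations and space-time finite
element approximation, 2023. arXiv:2311.10536.

\bibitem{FP} T.~F\"uhrer and D.~Praetorius.
A short note on plain convergence of adaptive least-squares finite element
methods, 2020. arXiv:2005.11015.

\bibitem{GS} G.~Gantner and R.~Stevenson.
Further results on a space-time FOSLS formulation of parabolic PDEs, 2020.
arXiv:2005.11000.

\bibitem{GO} M.~Griebel and P.~Oswald.
Greedy and randomized versions of the multiplicative Schwarz method.
{\em Linear Algebra Appl.}, 437:1596--1610, 2012.

\bibitem{KLS} C.~K\"othe, R.~L\"oscher, and O.~Steinbach.
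Adaptive least-squares space-time finite element methods, 2023.
arXiv:2309.14300.

\bibitem{LLSY} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
Robust finite element solvers for distributed hyperbolic optimal control
problems, 2024. arXiv:2404.03756.

\bibitem{LLSY2} U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
State-based nested iteration solution of optimal control problems with PDE
constraints, 2025. arXiv:2505.19062.

\bibitem{Li} Y.~Li.
Rate optimality of AFEM with maximum marking, 2026. arXiv:2611.03387.

\bibitem{LS} R.~L\"oscher and O.~Steinbach.
Space-time finite element methods for distributed optimal control of the wave
equation. {\em SIAM J. Numer. Anal.}, 62:452--475, 2024.

\bibitem{Marini} L.~D. Marini.
An inexpensive method for the evaluation of the solution of the lowest order
Raviart--Thomas mixed method.
{\em SIAM J. Numer. Anal.}, 22:493--496, 1985.

\bibitem{Maubach} J.~M. Maubach.
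Local bisection refinement for $n$-simplicial grids generated by reflection.
{\em SIAM J. Sci. Comput.}, 16:210--227, 1995.

\bibitem{Ruede} U.~R\"ude.
Fully adaptive multigrid methods.
{\em SIAM J. Numer. Anal.}, 30:230--248, 1993.

\bibitem{SZ} O.~Steinbach and M.~Zank.
A generalized inf-sup stable variational formulation for the wave equation.
{\em J. Math. Anal. Appl.}, 505:125457, 2022.

\bibitem{Stevenson} R.~Stevenson.
The completion of locally refined simplicial partitions created by bisection.
{\em Math. Comp.}, 77:227--241, 2008.

\bibitem{VZ} A.~Veeser and P.~Zanotti.
Quasi-optimal nonconforming methods for symmetric elliptic problems. II:
Overconsistency and classical nonconforming elements.
{\em SIAM J. Numer. Anal.}, 57:266--292, 2019.

\bibitem{Verfuerth} R.~Verf\"urth.
Robust a posteriori error estimators for a singularly perturbed
reaction-diffusion equation.
{\em Numer. Math.}, 78:479--493, 1998.

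\bibitem{WL} S.-L. Wu and J.~Liu.
A parallel-in-time block-circulant preconditioner for optimal control of wave
equations. {\em SIAM J. Sci. Comput.}, 42:A1510--A1540, 2020.

\end{thebibliography}

\end{document}
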